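# Response Width and the Cost of Tight Bounds for a Single Intervention in Quasi-Markovian Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing tight bounds on the effects of one treatment variable in a quasi-Markovian Structural Causal Model. The cost is governed by a graph parameter, the *response width*, which can be found with maximum flows. Suppose each endogenous variable takes $d$ values, and the probability table of the intervened confounded component has $N$ entries. If the component has width $w$, its canonical linear program can be replaced by one of size $N^{O(d^w)}$. This is polynomial in $N$ for binary variables and bounded width. The exponent is exact for every fixed graph with $w\ge1$: as $d$ grows, the smallest linear program describing the possible pairs of observational and interventional tables has size $2^{d^{w+o(1)}}$. Running time follows the width $w^\circ$ of a reduced graph. Given a strictly positive distribution compatible with the graph, any linear combination of post-intervention probabilities can be bounded in time $N^{O(d^{w^\circ})}$ times a polynomial. Under the Exponential Time Hypothesis, there is no graph with $w^\circ\ge1$ on which an algorithm for all such queries attains a smaller exponent.

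## 1 Introduction

A Structural Causal Model (SCM) explains observed, endogenous variables through mechanisms driven by unobserved, exogenous ones. Observational data often confine the effect of an intervention to an interval without determining it. The endpoints of this interval are the tight bounds on the effect.

In a *quasi-Markovian* SCM, no endogenous variable has two exogenous parents. If one variable is intervened upon, tight bounds are given by a linear program with a column for each combination of mechanisms (Shridharan and Iyengar, 2023a). The number of columns can be doubly exponential in the number of variables. Arroyo et al. (2025) generate columns on demand, by solving an integer program at each iteration. They leave open the complexity of their approach, and suggest relating it to graph-theoretical quantities and decompositions. Behind this lies a question about every possible method: how much work does a given graph require?

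Earlier work answers parts of this question. The linear program goes back to Balke and Pearl (1997), and its scope has been studied by Sachs et al. (2023) and Bellot (2026). Shridharan and Iyengar (2023b) merge equivalent columns, and obtain closed forms for a special class. Rossetto and Antonucci (2026) give small programs when only a causal order is assumed. On the negative side, Zaffalon et al. (2024) prove NP-hardness when the graph is part of the input. Boushehrian et al. (2026) show that analytical bounds in the instrumental variable model need exponentially many terms, which does not exclude small programs with auxiliary variables. The related two-party Bell polytopes are hard to test and need exponentially large programs (Pitowsky, 1991; Avis and Tiwary, 2015). We know of no published result that gives the growth rate for every graph.

We provide that rate. Let each variable take $d$ values, and let $N$ be the size of the table of the intervened component. We define two integers $w^\circ\le w$, computable from the graph in polynomial time (Section 3), and prove three results.

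- The canonical program has an equivalent formulation of size $N^{O(d^w)}$. For positive compatible inputs, bounds can be computed in time $N^{O(d^{w^\circ})}$ times a polynomial (Section 4). The benchmark graphs of Arroyo et al. all have $w\le1$.
- For every fixed graph with $w\ge1$, every equivalent formulation has size at least $2^{d^{w-o(1)}}$ as $d$ grows. No complexity assumption is needed (Section 5).
- For every fixed graph with $w^\circ\ge1$, the Exponential Time Hypothesis excludes time $2^{d^{w^\circ-\varepsilon}}$ for bounding linear combinations of post-intervention probabilities. This holds even for positive inputs known to be compatible with the graph (Section 6).

Several tools come from elsewhere. The algorithm conditions on common information, as in decentralized control (Nayyar et al., 2013) and team games (Zhang and Sandholm, 2022). It then turns a dynamic program into a linear one (Martin et al., 1990). The lower bounds use network coding (Koetter and Médard, 2003), chains of indistinguishable situations as in distributed computing (Fischer and Lynch, 1982), and the hard polytopes of Göös et al. (2018). To keep inputs compatible we randomize group products, in the manner of Kilian (1988). Broadbent and Grilo (2020) used such local hiding to prove the hardness of a marginal consistency problem.

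## 2 Background

Fix an acyclic graph $\mathcal G$ with endogenous variables $\mathbf V$, each with $d\ge2$ values. Each has exactly one exogenous parent, possibly private to it. Exogenous variables are independent and otherwise unrestricted. The children of one exogenous variable form a *confounded component*.

Let $X$ be the treatment, $\mathbf C$ its component, and $\mathbf Z$ the endogenous parents of $\mathbf C$ outside $\mathbf C$. Put $M=|\mathbf C\cup\mathbf Z|$ and $N=d^M$. A *query* is a sum
$$\sum_{\mathbf v}\gamma(\mathbf v)\Pr(\mathbf v\mid \mathrm{do}(x)),$$
where $x$ is the value of $X$ in $\mathbf v$. Examples are $\Pr(\mathbf y\mid\mathrm{do}(x))$ and average treatment effects. Both $\gamma$ and the *input distribution* $\widehat{\Pr}(\mathbf V)$ are given as rational tables. The input is *compatible* if some SCM with graph $\mathcal G$ induces it.

The *split graph* $\mathcal H$ has nodes $\mathbf C\cup\mathbf Z\cup\{X'\}$. It keeps the edges between endogenous variables that point into $\mathbf C$, except that edges leaving $X$ now leave the new node $X'$. This is the node splitting of Richardson and Robins (2013). We call the members of $\mathbf C$ *agents*, and those of $\mathbf Z\cup\{X'\}$ *sources*. Parents $\mathrm{Pa}(V)$ refer to $\mathcal H$. All paths in $\mathcal H$ are directed, and a single node counts as a path.

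An *entry* is an agent together with a configuration of its parents. A *profile* $f$ gives a value to every entry; it is a column of the canonical program. A *scenario* assigns values to the sources. Running $f$ on a scenario *produces* an *outcome*, which is an assignment to all nodes. Two assignments *conflict* if they agree on the parents of some agent and disagree on that agent. No profile produces two conflicting assignments.

Let $\chi_f$ be the indicator vector of the outcomes of $f$, and let $\mathcal P(\mathcal H)$ be the convex hull of these vectors. Two kinds of outcome matter for inference.

- The *observational outcome* at $\mathbf z$ is obtained by giving $X'$ the value computed for $X$.
- The *interventional outcome* at $(\mathbf z,x)$ is obtained by setting $X'=x$ and discarding the value computed for $X$.

Their indicator vectors $q_f$ and $r_f$ are linear in $\chi_f$. Define
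$$\mathcal Q=\mathrm{conv}\{(q_f,r_f)\}.$$

Suppose the exogenous parent of $\mathbf C$ induces a distribution over profiles with mean $(q,r)$. By the factorization of Tian and Pearl (2002),
$$\Pr(\mathbf v)=q(\mathbf c,\mathbf z)\,g(\mathbf v),\qquad \Pr(\mathbf v\mid\mathrm{do}(x))=r(\mathbf c,\mathbf z)\,g(\mathbf v),\tag{1}$$
where $g$ is the product of the factors of the other components. A positive compatible input determines $g$ and $q=\hat q$ as products of conditional probabilities. Tight bounds are therefore the extremes of a linear function of $r$ over $\{(q,r)\in\mathcal Q:q=\hat q\}$.

A *formulation* of a polytope expresses it as an affine image of a set $\{p\ge0:Ap=b\}$. Its *size* is the number of variables. Faces and affine images of the polytope have formulations that are no larger. The *pricing problem* of column generation is to minimize a linear function over $\mathcal Q$.

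We use the Exponential Time Hypothesis (ETH) through one standard consequence. Neither Independent Set nor 3-Coloring can be solved in time $2^{o(\nu)}$, where $\nu$ counts nodes and edges (Cygan et al., 2015, Chapter 14).

## 3 Measuring a Confounded Component

Let $\mathcal J$ be an induced subgraph of $\mathcal H$. Nodes keep their roles as agents or sources.

- The *flow* of an agent $V$ of $\mathcal J$ is the largest number of node-disjoint paths in $\mathcal J$ from sources to $\mathrm{Pa}(V)$.
- The agent $V$ *obstructs* a node $T$ if some path in $\mathcal J$ ends at $T$, avoids $\mathrm{Pa}(V)$, and starts at a source or at $V$.
- The *cost* of $T$ is the largest flow of an agent that obstructs it, or $0$ if there is none.

Informally, $V$ obstructs $T$ if it influences $T$ or cannot work out the value of $T$. The *response width* is
$$w(\mathcal H)=\max_{\mathcal J\ne\emptyset}\ \min_{T\in\mathcal J}\ \mathrm{cost}_{\mathcal J}(T).$$

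To compute it, repeatedly delete a node of least cost, and record the largest cost met. Every cost met is at most $w(\mathcal H)$, by definition. Conversely, deletions never increase costs, so the first node deleted from a maximizing $\mathcal J$ has cost at least $w(\mathcal H)$. We write $w=w(\mathcal H)$.

Some agents affect whether the input is compatible, but are otherwise accounted for by the data. Call a set $\mathbf B$ of agents *detachable* if:

1. it contains no descendant of $X'$;
2. it contains every agent that is a parent of one of its members; and
3. every source with a child in $\mathbf B$ is a parent of all agents outside $\mathbf B$.

Unions of detachable sets are detachable. The largest one, $\mathbf B$, is found by starting from the non-descendants of $X'$ and discarding members that violate condition 2 or 3. Let $\mathbf Z_{\mathbf B}$ be the sources with a child in $\mathbf B$. The *reduced graph* is $\mathcal H^\circ=\mathcal H-\mathbf B-\mathbf Z_{\mathbf B}$, and $w^\circ=w(\mathcal H^\circ)\le w$. No nonempty set is detachable in $\mathcal H^\circ$, because its union with $\mathbf B$ would be detachable in $\mathcal H$.

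**Example 1.** Let $\mathbf C=\{X,Y\}$ with $X\to Y$. Add one or more instruments pointing to $X$, and any number of covariates pointing to both agents. The covariates are deleted at cost $0$. Each instrument is then obstructed only by $Y$, whose flow is $1$. Here $w=w^\circ=1$. $\Box$

**Example 2.** In the benchmark of Arroyo et al., $\mathbf C$ is a chain $X\to W_1\to\dots\to W_n$, and $Z_1,\dots,Z_m$ point to every $W_i$. Each $Z_j$ is obstructed only by $X$, whose flow is $0$. After these deletions a single source remains, so $w\le1$. With binary variables the canonical program has $2^{1+n2^{m+1}}$ columns. Theorem 1 below gives a program of size $O((m+n)2^{m+3n})$. $\Box$

**Example 3.** Let $\mathbf C=\{X,Y\}$ with $X\to Y$. Give $X$ a set of $k$ parents, and give $Y$ another $k-1$ parents. The split graph is a forest, yet $w=w^\circ=k$. In contrast, a complete acyclic graph on $\mathbf C$, with each member of $\mathbf Z$ pointing to every agent, has width $0$. So response width and treewidth are incomparable. $\Box$

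## 4 Exploiting Common Information

We build a tree that fixes entries only when it must. Each tree node carries a set $\mathbf R$ of deleted graph nodes, a set $\Sigma$ of scenarios, a partial profile $\phi$, and a set of *settled* agents. Two invariants hold for every completion of $\phi$ and every scenario in $\Sigma$:

- the nodes in $\mathbf R$ take the same known values;
- settled agents consult only entries defined in $\phi$.

At the root, $\Sigma$ contains all scenarios and the other objects are empty. Take the nodes $T$ in the deletion order of Section 3. For each, perform the following two steps at every current leaf.

**S1: Settle the agents of small flow.** Take, in topological order, each unsettled agent $V$ whose flow in $\mathcal H-\mathbf R$ is at most $w$. List at most $d^w$ entries of $V$ that include all those it can consult. Branch on the values of these entries, add them to $\phi$, and declare $V$ settled. This is a *choice node*.

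**S2: Separate the scenarios.** Partition $\Sigma$ by the value of $T$. Create one child for each nonempty part, and add $T$ to $\mathbf R$. This is a *product node*.

Each final leaf specifies one outcome. Introduce a nonnegative variable for each tree node. The root variable equals $1$. A choice node equals the sum of its children, and a product node equals each of its children. The coordinate of an outcome is the sum over the leaves that specify it.

**Theorem 1.** *Let $d\ge2$.*

*(a) The construction gives a formulation of $\mathcal P(\mathcal H)$, and hence of $\mathcal Q$, of size at most $(2M+2)\,d^{|\mathbf C|d^w+M+1}$. It takes time $N^{O(d^w)}$.*

*(b) For a positive compatible input, tight bounds on any query can be computed in time $N^{O(d^{w^\circ})}$ times a polynomial in the input length.*

*Proof.* (a) We first justify S1. By Menger's theorem, some set $\mathbf K$ of at most $w$ nodes meets all paths from sources to $\mathrm{Pa}(V)$ in $\mathcal H-\mathbf R$. Let $\mathbf J$ consist of the nodes with a path to $\mathrm{Pa}(V)$ in $\mathcal H-\mathbf R-\mathbf K$. It contains no source. Its members precede $V$, and $\mathbf K$ also separates their parents from the sources. So they are already settled.

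All parents of $\mathbf J\cup\{V\}$ lie in $\mathbf J\cup\mathbf K\cup\mathbf R$. For each configuration of $\mathbf K$, evaluate $\mathbf J$ with $\phi$, and discard the configuration if an entry is missing. This lists at most $d^w$ entries of $V$. By the invariants, the list contains every entry that $V$ can consult.

Next consider S2. An agent with a path to $T$ in $\mathcal H-\mathbf R$ obstructs $T$. Its flow is thus at most $w$, and it is settled. Hence $\phi$ and the scenario determine $T$, and the partition is well defined.

An unsettled agent $V$ does not obstruct $T$. So the nodes with a path to $T$ in $\mathcal H-\mathbf R-\mathrm{Pa}(V)$ include no source, and are all settled. It follows that $\phi$ and the values of $\mathbf R\cup\mathrm{Pa}(V)$ determine $T$. Different parts therefore never consult the same undefined entry, even under different completions. Completions chosen separately for the parts can be merged into one.

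Now associate with each tree node the restrictions of $\chi_f$ to $\Sigma$, for all completions $f$ of $\phi$. At a choice node this set is the union of the children's sets. At a product node it is their Cartesian product, as just shown. By induction from the leaves, the equations below a node describe the convex hull of its set, scaled by its variable.

A branch has at most $|\mathbf C|$ choice nodes, each with at most $d^{d^w}$ children. It has $M+1$ product nodes, each with at most $d$ children. This gives the size and time bounds.

(b) Let $\hat q_{\mathbf B}(\mathbf b,\mathbf z_{\mathbf B})$ be the marginal of $\hat q$ on $\mathbf B$. Consider the vectors
$$\chi(\mathbf z_{\mathbf B},\mathbf b,\cdot)=\hat q_{\mathbf B}(\mathbf b,\mathbf z_{\mathbf B})\;\chi^{\mathbf z_{\mathbf B},\mathbf b}(\cdot),\qquad \chi^{\mathbf z_{\mathbf B},\mathbf b}\in\mathcal P(\mathcal H^\circ).\tag{2}$$
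Every point of $\mathcal P(\mathcal H)$ with $q=\hat q$ has this form. To see it, condition the distribution over profiles on the event that $\mathbf B$ answers $\mathbf b$ to $\mathbf z_{\mathbf B}$, and restrict the other mechanisms to these values.

Conversely, every vector (2) lies in $\mathcal P(\mathcal H)$. By compatibility, we can draw mechanisms for $\mathbf B$ with mean $\hat q_{\mathbf B}$. Independently, draw for each $(\mathbf z_{\mathbf B},\mathbf b)$ a profile of $\mathcal H^\circ$ with the required mean. Each remaining agent reads $\mathbf z_{\mathbf B}$, computes $\mathbf b$ from the drawn mechanisms, and follows the corresponding profile.

We may thus optimize over (2) subject to $q=\hat q$. This takes at most $N$ copies of the formulation in (a), built for $\mathcal H^\circ$. $\Box$

The tree also solves the pricing problem: take minima at choice nodes and sums at product nodes.

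## 5 Bounding the Size of Linear Programs

**Theorem 2.** *Fix $\mathcal G$ and $X$ with $w\ge1$.*

*(a) There is a constant $c$ such that, for all large $d$, every formulation of $\mathcal Q$ has size at least $2^{d^w/(\log d)^c}$.*

*(b) Under ETH, there is no $\varepsilon>0$ for which pricing can be done in time $2^{d^{w-\varepsilon}}$ times a polynomial in the input length.*

With Theorem 1, this shows that the least size is $2^{d^{w+o(1)}}$. The proof stores nearly $d^w$ Boolean variables in the mechanisms, and imposes clauses on them. From here on, constants may depend on $\mathcal G$.

### 5.1 The core

Delete nodes of cost less than $w$ for as long as possible. We call the remaining graph the *core*. It is nonempty, because it contains every subgraph attaining the width. An agent is *heavy* if it lies in the core and has flow at least $w$ there. All other agents are *light*.

**Lemma 1.**

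*(a) Every core node is obstructed, within the core, by a heavy agent.*

*(b) Every node that a heavy agent obstructs in the whole graph lies in the core.*

*(c) A light agent has fewer than $w$ core sources among its parents.*

*Proof.* Part (a) is the stopping rule. For (b), suppose some node of the obstructing path was deleted. The first such node was obstructed by the heavy agent at that time, so its cost was at least $w$, a contradiction. Part (c) is clear for core agents. A deleted agent obstructs itself, so its flow was below $w$ when it was deleted. All core sources were present then. $\Box$

We must use only what $q$ or $r$ records, so we distinguish two cases.

- **Glued case: $X$ is heavy.** By Lemma 1(b), $X'$ and its descendants lie in the core. We identify $X'$ with $X$, so it is no longer a source. Outcomes are then observational.
- **Split case: $X$ is light.** It has no children, and we remove it from the core if it is there. In this section we ignore its value. Outcomes are then interventional.

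The *prefix* of a path is the part before its first heavy node. It is the whole path if there is no heavy node.

**Lemma 2.** *In both cases, the following hold within the core.*

*(a) Each heavy agent has $w$ disjoint paths from sources to its parents.*

*(b) Each node ends a path from a source whose prefix avoids the parents of some heavy agent.*

*Proof.* (a) Only the glued case needs proof. Let $\mathbf K$ have fewer than $w$ nodes, where $X$ stands for both of its copies. Before gluing, some path from a source to the agent's parents avoids $\mathbf K$. If it starts at $X'$, precede it by a path from a source to $\mathrm{Pa}(X)$ that avoids $\mathbf K$. Such a path exists because $X$ is heavy, and it starts in $\mathbf Z$ by acyclicity. Menger's theorem gives the claim.

(b) Count a node among its own ancestors. If $T$ has no heavy ancestor in the core, the path from Lemma 1(a) must start at a source, and it has the required property. Otherwise let $A$ be a topologically first heavy ancestor, and $P$ a core parent of $A$. Then $P$ has no heavy ancestor. Extend the path for $P$ through $A$ to $T$. $\Box$

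Let $\mathbb F$ be the field with $2^b$ elements, for large $b$. There are linear forms $\ell_T:\mathbb F^w\to\mathbb F$, one for each core node, with two properties:

- the form of an agent is a linear combination of the forms of its core parents;
- the forms of the core parents of a heavy agent have rank $w$.

This is the multicast theorem of network coding, and the argument is short. Treat all coefficients as unknowns. For each heavy agent, take the determinant of the forms at the ends of its $w$ paths. It is a nonzero polynomial, as we see by sending one coordinate along each path. The product of these determinants has bounded degree. So it is nonzero somewhere on a grid of constant size in $\mathbb F$.

### 5.2 Laying out clauses

An *exact system* consists of Boolean variables and *clauses*, which are sets of two or three variables. Every variable occurs in some clause. A *solution* is a set $\beta$ of variables that meets each clause exactly once.

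A system is *laid out in dimension $n$* if its variables $a$ have distinct addresses $(\lambda_a,\xi_a)$ of the following kind. The *label* $\lambda_a$ comes from a set of size $O(n)$, and the *position* $\xi_a$ lies in $\{0,1\}^n$. Within a clause, labels are distinct and any two positions differ in at most one coordinate.

**Lemma 3.** *An exact system with at most $2^n$ clauses can be converted, in time $2^{O(n)}$, into one laid out in dimension $n$. Solutions correspond bijectively. Each old variable has a copy, and each new variable is a copy or a negated copy of an old one.*

*Proof.* Give each clause its own position, and its own copies of its variables, with labels from $\{1,2,3\}$. Link the copies of each variable by a chain of equalities. Each position meets at most six equalities, so the equalities split into eleven matchings on positions. Extend each matching to a permutation of $\{0,1\}^n$ that swaps its pairs.

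Every such permutation is a composition of $2n-1$ permutations, each changing at most one coordinate (Beneš, 1964). Append the identity, to get $2n$ stages. For each equality, follow the trajectory of one endpoint. Place a new variable at each of the $2n-1$ intermediate positions, labeled by the matching and the stage. Join consecutive variables by two-element clauses. These clauses make an even number of negations, so they enforce the equality. $\Box$

Fix a laid-out system with $n=bw$, and identify $\{0,1\}^n$ additively with $\mathbb F^w$. For a core node $T$, a variable $a$ and a clause $e$, define the *messages*
$$\mu_T(a)=(\lambda_a,\ell_T(\xi_a)),\qquad \mu_T(e)=\{\mu_T(a):a\in e\}.$$
Each node has only $2^b n^{O(1)}$ possible messages, because $\ell_T$ is additive and the positions in a clause are close. An agent can compute its message for $a$, or for $e$, from the corresponding messages of its core parents. A heavy agent can recover $a$, or $e$, itself.

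### 5.3 Connecting clauses to variables

We now pass from the messages of a clause to those of one of its variables. Each step is hidden from some heavy agent.

Number the core nodes $T_1,\dots,T_L$ with children before parents. Let $\pi_j$ be the path to $T_j$ from Lemma 2(b). The value of a core node consists of a message, a *stamp*, and, for heavy agents, a *clock*. For $a\in e$ and times $t\in\{0,\tfrac12,1,\dots,L\}$, define assignments $\omega(e,a,t)$ as follows.

- Nodes outside the core always have a default value $0$, distinct from all the composite values.
- At time $0$, each core node $T$ has message $\mu_T(e)$ and no stamp.
- At time $j-\frac12$, the prefix of $\pi_j$ receives the stamp $(j-\frac12,\lambda_a)$. At time $j$, the rest of $\pi_j$ receives $(j,\lambda_a)$. New stamps overwrite old ones.
- When $T_j$ is stamped as part of $\pi_j$, it *switches*: its message becomes $\mu_{T_j}(a)$ permanently.
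- The clock of a heavy agent $V$ is $(j,\lambda_a)$, where $j$ is the largest integer at most $t$ such that $\pi_j$ meets $\mathrm{Pa}(V)$. If there is none, $j=0$.

The scenario of $\omega(e,a,0)$ depends only on $e$. The assignment $\omega(e,a,L)$ depends only on $a$, and we call it $\omega(a)$.

Each node uses $2^bn^{O(1)}$ values. For large $d$, take the largest $b$ for which these values fit. Then
$$2^n\ge d^w/(\log d)^{O(1)}.\tag{3}$$

For any set $\beta$ of variables, define a profile $f_\beta$. Suppose the core parents of a core agent have their values from some $\omega(e,a,t)$. Let $\tau$ be the latest time on their stamps, or $0$ if they have none.

**R1.** A light agent outputs its value in $\omega(e,a,\tau)$.

**R2.** A heavy agent with $\tau=0$ outputs its value in $\omega(e,a',0)$ if $\beta\cap e=\{a'\}$.

**R3.** A heavy agent with $\tau>0$ outputs its value in $\omega(e,a,\lceil\tau\rceil)$ if $a\in\beta$, and its value in $\omega(e,a,\lceil\tau\rceil-1)$ otherwise.

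All remaining entries have value $0$.

These rules depend only on the parents' values. If $\tau=0$, all core parents show their messages for $e$. If $\tau>0$, a stamp reveals $\lambda_a$, so the message for $a$ can be read from every core parent. The required stamp and clock depend only on the time and the label. It remains to check that $\mu_{T_j}(e)$ is never required after a parent $T_i$ of $T_j$ has switched. In that situation $i>j$ and $\tau\ge i-\frac12$. So $\lceil\tau\rceil-1\ge j$, and $T_j$ has switched at every time the rules refer to.

**Lemma 4.** *Let $a\in e$, and run $f_\beta$ on the scenario of $\omega(e,a,j)$, for an integer $j$.*

*(a) If $\beta\cap e=\{a\}$, the outcome is $\omega(e,a,j)$.*

*(b) If $a\notin\beta$ and $j\ge1$, the outcome conflicts with $\omega(e,a,j-1)$.*

*Proof.* Write $\omega(t)$ for $\omega(e,a,t)$. A light agent changes value only at a time when one of its parents is stamped. So R1 reproduces its value in $\omega(t)$, for integer and half-integer $t$. A heavy agent changes only at integers $i$ such that $\pi_i$ meets its parents. At time $j$, the last such $i$ is $\lceil\tau\rceil$. This proves (a).

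For (b), note that $\omega(j)$ and $\omega(j-\frac12)$ have the same scenario. Let $B$ be the topologically first heavy agent with no parent in the prefix of $\pi_j$. It exists by Lemma 2(b).

By induction, every agent before $B$ takes its value in $\omega(j-\frac12)$. For light agents this was shown above. A heavy agent before $B$ sees $\tau=j-\frac12$. It outputs its value at time $j-1$, which is also its value at time $j-\frac12$.

The parents of $B$ therefore have their values in $\omega(j-1)$. But $B$ outputs an earlier clock under R3, and otherwise a different label or $0$. This is a conflict. $\Box$

### 5.4 Proof of Theorem 2

Subject a profile $f$ to the following tests.

- For each clause $e$, its outcome on the time-$0$ scenario of $e$ must be $\omega(e,a,0)$ for some $a\in e$.
- For each $a\in e$ and $j\ge1$, its outcome on the scenario of $\omega(e,a,j)$ must equal $\omega(e,a,j)$ or conflict with $\omega(e,a,j-1)$.

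Let $y_a(f)$ indicate that $f$ produces $\omega(a)$. Suppose $f$ passes all tests and produces $\omega(e,a,0)$. By induction on $j$ it produces every $\omega(e,a,j)$, so $y_a(f)=1$. Thus $\sum_{a\in e}y_a(f)\ge1$ for every clause. With $E$ the number of clauses, put
$$\Phi(f)=(E+1)\cdot\#\{\text{failed tests}\}+\sum_e\Big(\sum_{a\in e}y_a(f)-1\Big).$$
This is an affine function of $(q_f,r_f)$ with nonnegative integer values. If $\Phi(f)=0$, then $y(f)$ is the indicator vector of a solution.

Conversely, let $\beta$ be a solution. By Lemma 4, $f_\beta$ passes all tests, and $y_a(f_\beta)=1$ for $a\in\beta$. If $a\notin\beta$, its outcome on the scenario of $\omega(a)$ conflicts with $\omega(e,a,L-1)$. The assignment $\omega(a)$ does not, since $f_{\{a\}}$ produces both. So $y_a(f_\beta)=0$, and $\Phi(f_\beta)=0$.

Hence $y$ maps the face $\{\Phi=0\}$ of $\mathcal Q$ onto the convex hull of the solutions.

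The independent sets of a graph are described by an exact system. It has a clause $\{u,\bar u\}$ for each node, and a clause $\{u,v,s_{uv}\}$ for each edge. Göös et al. (2018, Theorem 1 and the remark following it) construct bounded-degree graphs on $\nu$ nodes whose independent set polytopes need formulations of size $2^{\Omega(\nu/\log\nu)}$. By Lemma 3 we can take $\nu=\Theta(2^n)$. Part (a) follows from (3).

For (b), take any graph with $\nu$ nodes and edges. Minimizing $(\nu+1)\Phi-\sum_u y_u$ finds its independence number. The construction takes polynomial time and needs only $d=\nu^{1/w}(\log\nu)^{O(1)}$. Then $2^{d^{w-\varepsilon}}=2^{o(\nu)}$, contrary to ETH. $\Box$

## 6 Bounding the Running Time

Theorem 2 leaves open that an algorithm might do better by trusting its input to be compatible. We now show that this lowers the exponent no further than $w^\circ$.

**Theorem 3.** *Fix $\mathcal G$ and $X$ with $w^\circ\ge1$, and let $d$ vary. Given a positive compatible input and a query, computing the tight upper bound is NP-hard. Under ETH, there is no $\varepsilon>0$ for which it can be done in time $2^{d^{w^\circ-\varepsilon}}$ times a polynomial in the input length.*

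We need a system whose solutions look alike in observational data, although an intervention can tell them apart. The proof requires four lemmas.

### 6.1 Hiding a coloring

**Lemma 5.** *For every $s$ there is an $m$ with the following property. A graph $\Gamma$ with $\nu$ nodes and edges can be converted, in polynomial time, into an exact system with $O(\nu)$ clauses and marked variables $a_1,\dots,a_m$. There is a distribution $P_0$ over its solutions whose marginals on any $s$ variables are computable in polynomial time. Moreover:*

*(a) If $\Gamma$ is not 3-colorable, no solution contains all marked variables.*

*(b) If $\Gamma$ is 3-colorable, some distribution $P_1$ over solutions has the same marginals as $P_0$ on any $s$ variables. Under $P_1$, all marked variables are present with probability at least $6^{-m}$.*

*Proof.* We may assume $\Gamma$ has an edge. Take the group with a generator $\rho$, a generator $c_u$ for each node, and a generator $g_{uv}$ for each edge. Its relations are
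$$c_u^3=1,\qquad c_uc_v^{-1}=g_{uv}\,\rho\,g_{uv}^{-1}.$$
A homomorphism to the symmetric group $S_3$ sends each $c_u$ to one of the three even permutations. If the image of $\rho$ is nontrivial, this is a proper coloring. Conversely, a proper coloring gives a homomorphism sending $\rho$ to a fixed 3-cycle $\rho_0$, because the two 3-cycles are conjugate.

Form the presentation complex, with a loop for each generator and a disc for each relation. Its fundamental group is the group above. Two barycentric subdivisions make it simplicial. Subdivide a further constant number of times, depending on $s$, so that each cycle of at most $3s$ edges is contractible. This is possible because subdivision shrinks edges geometrically. Such a cycle eventually lies in the open star of a vertex of the first simplicial complex. The result has $O(\nu)$ triangles. The loop $\rho$ becomes a simple cycle whose length $m$ depends only on $s$.

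A *flat labeling* assigns elements of $S_3$ to oriented edges, with inverse elements on reversed edges and trivial product around each triangle. The product along a closed walk then depends only on its homotopy class. So a flat labeling defines a homomorphism, and every homomorphism arises in this way.

Introduce a Boolean variable for each edge and each group element. A constant-size circuit for each triangle checks that its edges have one label each and that their product is trivial. Exact clauses simulate these circuits:

- $\{x,\bar x\}$ gives negation;
- $\{z,p,\bar x\}$, $\{z,p',\bar y\}$ and $\{p,p',p''\}$ give $z=x\wedge y$;
- $\{x,\bar x,o\}$ forces $o$ to be false.

Solutions now correspond to flat labelings, and each variable depends on at most three edges. Mark the $m$ variables stating that the edges of $\rho$ carry $\rho_0,1,\dots,1$. Part (a) follows.

To *randomize* a flat labeling, draw independent uniform elements $h_p\in S_3$ at the vertices. Replace the label $\sigma$ of each edge $(p,p')$ by $h_p^{-1}\sigma h_{p'}$. Let $P_0$ be the randomization of the trivial labeling, and $P_1$ that of a labeling obtained from a proper coloring.

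In any set of at most $3s$ edges, all cycles have trivial product. So on that set the second labeling has the form $k_p^{-1}k_{p'}$, and both randomizations have the same law there. This law involves at most $6s$ random elements, so it can be computed by enumeration. Finally, some choice of $h$ at the $m$ vertices of $\rho$ yields the marked labels. $\Box$

Take $s=3M$, and lay out this system by Lemma 3. All its stated properties are preserved.

From now on we apply Section 5 to $\mathcal H^\circ$, with $w^\circ$ in place of $w$. The nodes removed in forming $\mathcal H^\circ$ are held at $0$. Let $\mathbf D$ be the agents that descend from $X'$, and $\mathbf A$ the other agents of $\mathcal H^\circ$. The set $\mathbf D$ is nonempty, since otherwise all agents would be detachable. We use a topological order in which $\mathbf A$ precedes $\mathbf D$.

In Sections 6.2 and 6.3 we assume that **$\mathbf A$ contains a heavy agent**. The other case is easy, and is treated in Section 6.4. Under this assumption, $X'$ and $\mathbf D$ lie in the core, by Lemma 1(b).

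### 6.2 Ordering the sources

Let $\mathbf Z_{\mathbf A}$ be the sources of $\mathcal H^\circ$ with a child in $\mathbf A$. If $\mathbf D$ has a light agent, call it $Y$. Otherwise let $Y\in\mathbf D$ have the fewest parents in $\mathbf Z_{\mathbf A}$. Let $\Delta_1$ be the set of core sources in $\mathbf Z_{\mathbf A}$ that are not parents of $Y$.

A set of sources *reaches* a node $T$ if there is a path from the set to $T$ whose nodes, except possibly $T$, lie in the core.

**Lemma 6.** *The set $\Delta_1$ is nonempty. The other core sources can be listed as singletons $\Delta_2,\dots,\Delta_k$ so that, for each $j\ge2$, some agent reached by $\Delta_1\cup\dots\cup\Delta_{j-1}$ has no parent in $\Delta_j$. In the split case, if $\Delta_1$ has no child in $\mathbf A\setminus\{X\}$, we can arrange that $\Delta_2$ has one.*

*Proof.* Extend the list in any valid way, for as long as possible. At the end, each unlisted core source is a parent of every reached agent. We claim that all heavy members of $\mathbf A$ are reached.

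Suppose first that $Y$, or some reached agent, is light. The unlisted core sources in $\mathbf Z_{\mathbf A}$ are parents of this agent. By Lemma 1(c) there are fewer than $w^\circ$ of them. A heavy member of $\mathbf A$ has core paths from $w^\circ$ distinct sources in $\mathbf Z_{\mathbf A}$, so it is reached.

Otherwise all reached agents and all members of $\mathbf D$ are heavy. Every unlisted member of $\mathbf Z_{\mathbf A}$ is then a parent of $Y$ and of all reached agents; for sources outside the core, use Lemma 1(b). It is also a parent of every unreached $Y'\in\mathbf D$. Indeed, the parents of $Y'$ in $\mathbf Z_{\mathbf A}$ are unlisted, so they are among those of $Y$. By the choice of $Y$ the two sets are equal.

Now consider the unreached members of $\mathbf A$. Their agent parents are unreached, since reached agents lie in the core. Their source parents are unlisted, so they point to all other agents. These members thus form a detachable set in $\mathcal H^\circ$, which must be empty. This proves the claim, and shows that $\Delta_1\ne\emptyset$.

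In the glued case, the claim shows that $X$ is reached. In the split case $X'$ is listed, since it is not a parent of any member of $\mathbf A$. Either way $\mathbf D$ is reached, so all heavy agents are. By Lemma 1(a), no core source is a parent of them all. Hence the list is complete.

For the last statement, suppose $X$ is the only child of $\Delta_1$ in $\mathbf A$. Then $X$ is reached and light, while $\mathbf Z_{\mathbf A}$ contains at least $w^\circ$ core sources. By Lemma 1(c), one of them is not a parent of $X$. Choose it as $\Delta_2$ before extending the list. $\Box$

### 6.3 Reading the marked variables

We will give $Y$ one entry that states whether all marked variables are present. This entry must be connected to each marked variable without being exposed in the observational data.

For each $i$, apply the construction of Section 5.3 also to the singleton $e_i=\{a_i\}$, with the messages $\mu_T(e_i)$ tagged by $i$. These singletons are not clauses of the system, and they do not enter $\Phi$.

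For a node $T$ and $0\le j\le k$, define the *index* $\iota_T(j)$. It is the largest $h\le j$ such that $\Delta_h$ reaches $T$, or $0$ if there is none. By Lemma 2(b), every core node has $\iota_T(k)>0$. Define assignments $\eta_i(j)$ as follows. A node with $\iota_T(k)=0$ has value $0$. Any other node has

- a new value $\circ$, if $\iota_T(j)=0$;
- a new value $[i,\iota_T(j)]$, if $0<\iota_T(j)<\iota_T(k)$;
- its value in $\omega(e_i,a_i,0)$, if $\iota_T(j)=\iota_T(k)$.

In the split case these assignments include $X$, as an agent outside the core. Note that $\eta(0):=\eta_i(0)$ does not depend on $i$, and that $\eta_i(k)=\omega(e_i,a_i,0)$. The value of a core node reveals its index. It also reveals $i$ when that index is positive.

Modify every $f_\beta$ by two rules, which take precedence over the earlier ones. They use two more new values, $*$ and $\top$.

**R4.** Suppose each core parent of an agent shows a value that it has in some $\eta_i(j)$, for one common $i$. Let $h$ be the largest index they reveal, or $0$ if there are no core parents. If $h=0$, the agent outputs its value in $\eta(0)$. If $h>0$, it outputs its value in $\eta_i(h)$ when $a_i\in\beta$, and its value in $\eta_i(h-1)$ otherwise. There is one exception: if $X$ has a parent in $\Delta_1$, then $X$ outputs $*$ when $h=1$ and $a_i\notin\beta$.

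**R5.** A member of $\mathbf D$ outputs $*$ if one of its parents in $\mathbf D\cup\{X'\}$ shows $*$. There is one exception. Let $\mathbf p^*$ be the configuration of $\mathrm{Pa}(Y)$ with $*$ on $\mathbf D\cup\{X'\}$ and the values of $\eta(0)$ elsewhere. On $\mathbf p^*$, the agent $Y$ outputs $\top$ if $\beta$ contains all marked variables.

The new values do not affect (3).

**Lemma 7.** *Lemma 4 remains true, also for the singletons $e_i$. Moreover, the following hold when $f_\beta$ is run on the scenario of $\eta_i(j)$, with $j\ge1$.*

*(a) If $a_i\in\beta$, the outcome is $\eta_i(j)$.*

*(b) If $a_i\notin\beta$ and $j=1$, the members of $\mathbf A\setminus\{X\}$ take their values in $\eta(0)$.*

*(c) If $a_i\notin\beta$ and $j\ge2$, the outcome conflicts with $\eta_i(j-1)$ at $B_j$, the first agent with $\iota_{B_j}(j-1)>0$ and no parent in $\Delta_j$.*

*(d) If a member of $\mathbf A\setminus\{X\}$ has positive index at step $j$, the values of $\mathbf A\setminus\{X\}$ determine whether $a_i\in\beta$.*

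*Proof.* In the proof of Lemma 4, the new rules matter only for an agent whose core parents all have their values from $\omega(e_i,a_i,0)$. Such an agent still has its own time-$0$ value in the assignment under consideration. If $a_i\in\beta$, R4 returns this value. If $a_i\notin\beta$, the first departure caused by R4 already gives a conflict with $\omega(e_i,a_i,j-1)$.

Part (a) holds because the index of an agent is the largest index among its core parents.

Let $a_i\notin\beta$, and follow the topological order. As long as earlier agents have their values in $\eta_i(j-1)$, an agent with a parent in $\Delta_j$ sees $h=j$. It therefore outputs its value in $\eta_i(j-1)$, apart from the exception for $X$ when $j=1$. So does an agent with no such parent and with $\iota(j-1)=0$. This proves (b), since $X$ has no descendant in $\mathbf A\setminus\{X\}$.

For $j\ge2$ the argument continues up to $B_j$, which exists by Lemma 6. This agent sees the same parent values as in $\eta_i(j-1)$. It outputs $*$ or a value of smaller index, which proves (c).

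For (d), take the first such member. Its agent parents have their values in $\eta(0)$. It sees a positive index, and R4 gives different outputs in the two cases. $\Box$

Call a profile $f$ *locally valid* if each of its observational and interventional outcomes is the corresponding outcome of some $f_\beta$. The set $\beta$ may depend on the outcome, and need not be a solution.

**Lemma 8.** *If $f$ is locally valid and gives the entry $(Y,\mathbf p^*)$ the value $\top$, then $y_{a_i}(f)=1$ for every $i$.*

*Proof.* Fix $i$, and let $\mathbf z_j$ be the value of $\mathbf Z$ in $\eta_i(j)$.

*The first step.* The observational outcome of $f$ at $\mathbf z_1$ is that of some $f_\beta$. Suppose $a_i\notin\beta$. Recall that $Y$ has no parent in $\Delta_1$.

If $X$ has a parent in $\Delta_1$, this outcome has $X=*$. By Lemma 7(b) and R5, it also has $\mathrm{Pa}(Y)=\mathbf p^*$ and $Y=*$. This contradicts the hypothesis.

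Otherwise $\Delta_1$ has a child in $\mathbf A\setminus\{X\}$. The interventional outcome of $f$ at $(\mathbf z_1,*)$ is that of some $f_{\beta'}$. It agrees with the observational outcome on $\mathbf A\setminus\{X\}$, so $a_i\notin\beta'$ by Lemma 7(d). Again $\mathrm{Pa}(Y)=\mathbf p^*$ and $Y=*$, a contradiction.

Hence $a_i\in\beta$. We next show that $f$ produces $\eta_i(k)$.

*Glued case.* By Lemma 7(a), $f$ produces $\eta_i(1)$. Suppose it produces $\eta_i(j-1)$. By Lemma 7(c), its outcome at $\mathbf z_j$ cannot come from a set that omits $a_i$. So it produces $\eta_i(j)$.

*Split case.* At step $j$ we examine two outcomes. One is the observational outcome at $\mathbf z_j$, which shows all of $\mathbf A$. The other is the interventional outcome on the scenario of $\eta_i(j)$, which shows every agent except $X$. Suppose Lemma 7(d) applies at step $j$. If one of the two outcomes comes from a set containing $a_i$, then so does the other, and $f$ produces all of $\eta_i(j)$.

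If $\Delta_1$ has a child in $\mathbf A\setminus\{X\}$, it follows that $f$ produces $\eta_i(1)$. If not, then $B_2=X$, and we know that $f$ agrees with $\eta_i(1)$ on $\mathbf A$. By Lemma 7(c), the observational outcome at $\mathbf z_2$ comes from a set containing $a_i$. Lemma 7(d) applies at step $2$, by Lemma 6, so $f$ produces $\eta_i(2)$.

At each later step, the conflict in Lemma 7(c) would appear in the observational outcome if $B_j=X$, and in the interventional outcome otherwise. That outcome must therefore come from a set containing $a_i$, and $f$ produces $\eta_i(j)$.

*The remaining steps.* In both cases $f$ produces $\eta_i(k)=\omega(e_i,a_i,0)$. By Lemma 4 and local validity, it produces each $\omega(e_i,a_i,j)$ in turn. The last of these is $\omega(a_i)$. $\Box$

### 6.4 Proof of Theorem 3

We compute, in polynomial time, an affine function $\Psi$ and the observational part $q^*$ of some point of $\mathcal Q$. They will satisfy two conditions.

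- If $\Gamma$ is not 3-colorable, then $\Psi\le0$ on $\mathcal Q$.
- If $\Gamma$ is 3-colorable, then $\Psi(q^*,r)\ge6^{-m}$ for some $(q^*,r)\in\mathcal Q$.

*Suppose $\mathbf A$ has no heavy agent.* This is the split case. Take the profiles of Section 5.3, and let $X$ always output a new value $*$. Let each member of $\mathbf D$ output $*$ whenever a parent in $\mathbf D\cup\{X'\}$ shows it. Lemma 4 is unaffected. Only heavy agents consult $\beta$, and in observational outcomes they all output $*$. So $q_{f_\beta}$ is the same for all $\beta$; call it $q^*$. Both conditions hold for
$$\Psi=\sum_i y_{a_i}-(m-1)-\Phi.$$

*Suppose $\mathbf A$ has a heavy agent.* Let $\Phi'(f)$ count the outcomes of $f$ that violate local validity. Each outcome of $f_\beta$ is determined by at most $3M+m$ successive membership questions about $\beta$. So the permitted outcomes can be enumerated, and $\Phi'$ is a linear function of $(q_f,r_f)$ that can be written down in polynomial time.

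Consider the interventional outcome with $X'=*$ and $\mathbf Z$ as in $\eta(0)$. Let $F(f)$ indicate that this outcome has $\mathrm{Pa}(Y)=\mathbf p^*$ and $Y=\top$. Put
$$\Psi=F-\Phi-\Phi'.$$
If $\Psi(f)>0$, then $F(f)=1$ and $\Phi(f)=\Phi'(f)=0$. By Lemma 8, $y(f)$ is a solution containing all marked variables. So $\Gamma$ is 3-colorable, which gives the first condition.

In an observational outcome of $f_\beta$, the configuration $\mathbf p^*$ occurs only when $X=*$. That happens only after some $a_i$ has been found absent from $\beta$, so the answer of $Y$ is already known. Every other entry involves at most three variables. Each observational outcome is thus determined by at most $3M$ successive membership questions.

By Lemma 5, we can therefore compute $q^*$, the mean of $q_{f_\beta}$ under $P_0$. If $\Gamma$ is 3-colorable, the mean under $P_1$ is the same. For a solution $\beta$, the value $\Psi(f_\beta)$ is $1$ if all marked variables are present, and $0$ otherwise. Averaging over $P_1$ gives the second condition.

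*Building the input.* Let $K\ge1$ be an integer bound on $|\Psi|$, obtained from its coefficients, and put $\delta=6^{-m}/(4K)$. The uniform distribution over all profiles has the constant table $q=d^{-|\mathbf C|}$. Define
$$\hat q=(1-\delta)q^*+\delta\,d^{-|\mathbf C|},\qquad \widehat{\Pr}(\mathbf v)=\hat q(\mathbf c,\mathbf z)\,d^{-|\mathbf V\setminus\mathbf C|}.$$
This input is positive. It is compatible whether or not $\Gamma$ is 3-colorable, since the variables outside $\mathbf C$ can be made independent and uniform.

If $\Gamma$ is 3-colorable, the maximum of $\Psi$ subject to $q=\hat q$ is at least $(1-\delta)6^{-m}-\delta K>0$. Otherwise it is at most $0$. By (1), with $g$ constant, $\Psi(\hat q,r)$ is a known constant plus a query. So the tight upper bound on this query decides 3-colorability.

The reduction takes polynomial time, which gives NP-hardness. It uses $d=\nu^{1/w^\circ}(\log\nu)^{O(1)}$. An algorithm with the stated running time would thus solve 3-Coloring in time $2^{o(\nu)}$, contrary to ETH. $\Box$

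## 7 Conclusion

Response width gives the exponent of the smallest linear program equivalent to the canonical one, for every quasi-Markovian graph and treatment. Under ETH, the width of the reduced graph gives the exponent of the time needed to bound queries from positive compatible inputs. Both widths can be computed before any data are seen. When $d$ and the width are bounded, one linear program of size polynomial in $N$ replaces column generation.

Our lower bounds have two restrictions. They let $d$ grow on a fixed graph, so they do not determine the cost of each graph with binary variables. They also concern all linear combinations of post-intervention probabilities, and a query about one prescribed outcome variable may be easier. Theorem 1 applies in both situations. Finding the exact cost there, and for interventions on several components, remains open.
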